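\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Rb}{\mathbb R}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Rf}{\mathcal R^{\rm fix}_\epsilon}
\newcommand{\Ra}{\mathcal R^{\rm ad}_\epsilon}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Bc}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\F}{{\rm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Rates for Subspace Recovery in Winsorized PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winsorized Principal Component Analysis (WPCA) projects the observations onto a ball before computing principal components. We determine, up to absolute constants, its worst-case expected $\sin\Theta$ loss when an elliptical sample contains one or more outliers. The result holds for every sample size, dimension, subspace dimension, winsorization radius and radial distribution, and for every scatter matrix whose principal subspace is well defined. It requires no moments and has no logarithmic factors. The radius and the tails of the data enter through two scalars, a shrinkage factor and a kurtosis. The rate is the same for outliers fixed in advance and for outliers chosen after seeing the sample. Our upper bound implies the accuracy theorem of Han, Kim and Jung (2025) up to an absolute constant, and removes its dependence on the condition number and the ambient dimension. As applications, we identify rate-optimal radii and obtain exact orders in spiked models with diverging spikes.
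\end{abstract}

\section{INTRODUCTION}

A simple way to protect Principal Component Analysis (PCA) from extreme observations is to shorten every observation whose length exceeds a radius $r$. The resulting method, Winsorized PCA (WPCA), lies between Spherical PCA (SPCA) \citep{loc} and ordinary PCA. For elliptical data it targets the correct subspace at every radius \citep{rr}. Choosing the radius is therefore a matter of sampling error and sensitivity to outliers.

\citet{hkj} gave a finite-sample bound for both effects. Let $\lambda_1\ge\dots\ge\lambda_p$ be the population eigenvalues, let $\lambda_j^{(r)}$ be their winsorized counterparts, and put $\delta_r=\lambda_d^{(r)}-\lambda_{d+1}^{(r)}$. For $n$ observations with a proportion $\epsilon$ of outliers, their Theorem~1 bounds the loss of the $d$-dimensional subspace by
\begin{equation}\label{eq:old}
E[\sin\Theta]\le \frac{2r^2\epsilon}{\delta_r}
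+\frac{2^8\lambda_1}{\delta_r}\Big(\frac{r^2}{p\lambda_p}\wedge\sigma^2\Big)\Big(\sqrt{\frac pn}\vee\frac pn\Big),
\end{equation}
where $\sigma\le\infty$ is the subgaussian parameter of the whitened data. They note that the bound is not optimized and propose diverging spikes as a topic for further work.

For related estimators, which also handle an unknown center, \citet{hl}, \citet{zwf} and \citet{kj} prove upper bounds based on the effective rank. The last of these treats winsorized pairwise differences. In terms of the corresponding population eigenvalues, its order is $\{r^2\epsilon+r(\lambda_1^{(r)}\log p/n)^{1/2}\}/\delta_r$. These bounds divide a covariance error by a single eigengap, and they come without matching lower bounds. Finer results exist for SPCA with $p$ fixed and $n\to\infty$ \citep{coo}, and for ordinary PCA on clean data. There, \citet{jw} work under a relative gap condition. \citet{dlh} obtain matching bounds for the first eigenvector under a model with subgaussian coordinates, with constants depending on the number of eigenvalues above $\lambda_1/2$.

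We determine the order of the risk of WPCA without restrictions of this kind.

\textbf{Matching Upper and Lower Bounds.}
Theorem~\ref{thm:main} shows that for every $\epsilon\ge1/n$ the worst-case risk is, up to absolute constants,
\[
1\wedge\Big(\frac{r^2\epsilon}{\delta_r}+\sqrt{\frac{\kappa_rH}{n}}\Big).
\]
Here $H$ is an explicit function of the population eigenvalues, and $\kappa_r$ is a kurtosis of the winsorized data. Corollary~\ref{cor:old} recovers \eqref{eq:old}.

\textbf{The Winsorized Eigengap.}
Proposition~\ref{prop:gap} shows that winsorization reduces a relative eigengap by at most a factor of two, whatever the radius and the tails.

\textbf{Choice of Radius and Spiked Models.}
If the first four components do not carry almost all of the scatter, every radius up to the median norm is rate-optimal (Corollary~\ref{cor:radius}). Corollary~\ref{cor:spike} gives exact orders when the spikes and the radius grow with $p$.

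\textbf{Sharpness of the Contamination Term.}
Theorem~\ref{thm:cont} shows that outliers placed at a single point, chosen before the sample is drawn, already cause a loss of order $1\wedge r^2\epsilon/\delta_r$.

\section{WINSORIZED PCA}\label{sec:wpca}

For $x\in\Rb^p$ and $0<r<\infty$, let $x^{(r)}=(1\wedge r/\|x\|)x$. Given data $x_1,\dots,x_n$ with known center $0$, and $1\le d<p$, WPCA returns the span of $d$ leading eigenvectors of $n^{-1}\sum_i x_i^{(r)}x_i^{(r)\prime}$. Ties may be broken by any measurable rule. Let $\widehat P$ be the orthogonal projector onto this span, and $P$ the projector onto the target subspace. The largest principal angle $\Theta$ between the two satisfies $\sin\Theta=\|\widehat P-P\|$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\F$ is the Frobenius norm. Unless stated otherwise, $c,C$ and the constants in $\lesssim$ and $\asymp$ are positive and absolute.

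\section{ACCURACY OF WINSORIZED PCA}\label{sec:acc}

Let $\Sigma=V\Lambda V'$, where $V$ is orthogonal, $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$, $\lambda_1\ge\dots\ge\lambda_p>0$ and $\lambda_d>\lambda_{d+1}$. The target is the span of the first $d$ columns of $V$. The clean observations are independent copies of the elliptical vector
\[
x=\xi V\Lambda^{1/2}y,
\]
where $y$ is uniform on the sphere of radius $\sqrt p$ and $\xi\ge0$ is independent of $y$. We assume only that $\Pr(\xi>0)>0$. Winsorization gives
\[
x^{(r)}=\sqrt w\,V\Lambda^{1/2}y,\qquad w=\xi^2\wedge \frac{r^2}{Q},\qquad Q=y'\Lambda y .
\]
Put $a_j=E[wy_j^2]$ and $b_{jl}=E[w^2y_j^2y_l^2]$. By sign symmetry, ${\rm Cov}(x^{(r)})$ has eigenvectors $V$ and eigenvalues $\lambda_j^{(r)}=a_j\lambda_j$.

For $\epsilon=m/n$ with $m\in\{0,\dots,n\}$, we consider two risks:
\[
\Rf=\sup E[\sin\Theta],\qquad \Ra=E[\sup\sin\Theta].
\]
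The first supremum is over all replacements of $x_1,\dots,x_m$ by deterministic points. The second is over all datasets that differ from the clean sample in at most $m$ points; outer expectation is understood if needed. For $m=0$ both equal the clean risk $\Rc_0$. Conditioning on $x_1,\dots,x_m$ gives
\begin{equation}\label{eq:order}
\Rc_0\le\Rf\le\Ra .
\end{equation}
The worst-case risk in the model of \citet{hkj} lies between $\Rf$ and $\Ra$.

\subsection{PC Subspace Risk}

Define
\begin{gather*}
H=\sum_{j\le d}\frac{\lambda_j\lambda_{d+1}}{(\lambda_j-\lambda_{d+1})^2}
+\sum_{j>d}\frac{\lambda_d\lambda_j}{(\lambda_d-\lambda_j)^2},\qquad
\kappa_r=\frac{b_{d,d+1}}{a_d^2},\\
\Psi(\epsilon)=1\wedge\Big(\frac{r^2\epsilon}{\delta_r}+\sqrt{\frac{\kappa_rH}{n}}\Big).
\end{gather*}

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n,p,d,r,\Sigma$, every law of $\xi$, and every $\epsilon=m/n$ with $1\le m\le n$,
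\begin{equation}\label{eq:main}
c\,\Psi(\epsilon)\le\Rf\le\Ra\le C\,\Psi(\epsilon).
\end{equation}
For uncontaminated data,
\begin{equation}\label{eq:clean}
c\,\Psi(0)-\frac{Cr^2}{n\delta_r}\le\Rc_0\le C\,\Psi(0)+\frac{Cr^2}{n\delta_r}.
\end{equation}
\end{thm}

The theorem also covers SPCA, with $r=1$ and $w=1/Q$: take $\xi$ to be a constant so large that every clean point is winsorized. The next result expresses $\delta_r$ through the population eigengap and the shrinkage factor $a_d$.

\begin{prop}\label{prop:gap}
For $j<l$, we have $\sqrt{\lambda_j/\lambda_l}\le\lambda_j^{(r)}/\lambda_l^{(r)}\le\lambda_j/\lambda_l$. Consequently,
\[
\tfrac12a_j(\lambda_j-\lambda_l)\le\lambda_j^{(r)}-\lambda_l^{(r)}\le a_j(\lambda_j-\lambda_l).
\]
\end{prop}

For spatial signs, the upper bound on the ratio is due to \citet{dtv}. The lower bound is attained by bivariate spatial signs, whose eigenvalues are known explicitly \citep{dvf}. We can now compare Theorem~\ref{thm:main} with the earlier bounds.

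\begin{cor}\label{cor:old}
For every $\epsilon=m/n\ge0$,
\begin{equation}\label{eq:simple}
\Ra\lesssim\frac{r^2\epsilon+r\sqrt{\lambda_d^{(r)}/n}}{\delta_r}.
\end{equation}
Moreover, $\Ra$ is at most an absolute constant times the right side of \eqref{eq:old}.
\end{cor}

Relative to the effective-rank bounds, even \eqref{eq:simple} removes the logarithm and replaces $\lambda_1^{(r)}$ by $\lambda_d^{(r)}$. Theorem~\ref{thm:main} can be much smaller still. Take Gaussian data with $d=1$, $r=\sqrt p$ and eigenvalues $(2+p^{-1/2},2,1,\dots,1)$, and let $n\ge p$. The sampling terms of \eqref{eq:old} and \eqref{eq:simple} have order $p/\sqrt n$. By Corollary~\ref{cor:radius} below, that of Theorem~\ref{thm:main} has order $\sqrt{p/n}$.

The main difficulty in the proof is that eigenvalues may accumulate near the gap on many scales. Sampling then shifts them by far more than $\delta_r$, and a direct use of the Davis--Kahan theorem is too crude. We couple this part of the winsorized covariance matrix with a Gaussian matrix, show that the shift is essentially common to all nearby eigenvalues, and control the eigenvectors one scale at a time.

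\subsubsection{Choice of the Winsorization Radius}

Let $T=\tr\Sigma$ and $v_r=\xi^2\wedge(r^2/T)$.

\begin{cor}\label{cor:radius}
Assume $\sum_{j\ge5}\lambda_j\ge c_\star T$ for some $c_\star>0$, and let $\epsilon\ge1/n$. With constants depending only on $c_\star$,
\begin{equation}\label{eq:explicit}
\Rf\asymp\Ra\asymp1\wedge\Big(\frac{r^2\epsilon}{(\lambda_d-\lambda_{d+1})Ev_r}
+\frac{\sqrt{Ev_r^2}}{Ev_r}\sqrt{\frac Hn}\Big).
\end{equation}
For every $r$, the right side is at least $1\wedge\{T\epsilon/(\lambda_d-\lambda_{d+1})+\sqrt{H/n}\}$. This order is attained whenever $\Pr(\|x\|\ge r)\ge1/2$.
\end{cor}

Under this condition on $\Sigma$, tuning the radius can therefore improve on the median radius by at most a constant factor, however heavy the tails are.

\subsubsection{Spiked Models in High Dimension}

\begin{cor}\label{cor:spike}
Let $p\ge2(d+4)$, $2\le\lambda_d\le\lambda_1\le p$, and $\lambda_j=1$ for $j>d$. Let $r=p^{1/2+\beta}$ with $\beta\in\Rb$, and let $\epsilon\ge1/n$. For multivariate $t_3$ data, with constants depending only on $d$,
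\[
\Rf\asymp\Ra\asymp1\wedge\Big(\frac{p^{1+2(\beta\vee0)}\epsilon}{\lambda_d}
+p^{(\beta\vee0)/2}\sqrt{\frac{p}{n\lambda_d}}\Big).
\]
For Gaussian data the same holds without the factor $p^{(\beta\vee0)/2}$.
\end{cor}

For bounded spikes and $t_3$ data, Corollary~2 of \citet{hkj} has the factor $p^{2(\beta\vee0)}$ in the sampling term. The formula above also quantifies the gain from growing spikes seen in their simulations.

\section{ROBUSTNESS OF WINSORIZED PCA}\label{sec:rob}

Replacing $m$ observations moves the winsorized covariance matrix by at most $r^2\epsilon$. This is the source of the first term in \eqref{eq:old}. The following result, which is part of the lower bound in Theorem~\ref{thm:main}, shows that the order of this term is correct for every elliptical distribution and every sample size.

\begin{thm}\label{thm:cont}
Let $v$ be the normalized sum of columns $d$ and $d+1$ of $V$. Replace $x_1,\dots,x_m$ either all by $0$ or all by $rv$. For at least one of these two choices,
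\[
E[\sin\Theta]\gtrsim 1\wedge\frac{r^2\epsilon}{\delta_r}.
\]
\end{thm}

In the setting of Corollary~\ref{cor:radius}, it follows that no radius gives consistency unless $\epsilon=o((\lambda_d-\lambda_{d+1})/T)$.

\section{CONCLUSION}

Under contamination, the risk of WPCA has the order of a sum of two terms, capped at one. The first is the influence of the outliers divided by the winsorized eigengap. The second is a function of the population spectrum, inflated by a kurtosis.

Some limitations remain. With no outliers, the two sides of \eqref{eq:clean} match only when $r^2/(n\delta_r)$, the influence of a single observation, is at most a small multiple of $\Psi(0)$. Our lower bounds concern WPCA and are not minimax bounds over all estimators. As in \citet{hkj}, the center is known and the radius is deterministic. We have not optimized the constants.

\appendix
\section{SUPPLEMENTARY MATERIAL}

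\subsection{Technical details in Section~\ref{sec:acc}}

\subsubsection{Notation and standard tools}

We take $V=I$ and write $z=x^{(r)}$, $\mu_j=\lambda_j^{(r)}$, $\delta=\delta_r$ and $\kappa=\kappa_r$. Let $D=\diag(\mu_j)$, and let $M=n^{-1}\sum_iz_iz_i'$ be formed from the clean sample. Index sets used as subscripts denote subvectors and blocks; $+$ and $-$ stand for $\{j\le d\}$ and $\{j>d\}$. We write $\Pi_K$ for the coordinate projector on $K$, and $T_K=\sum_{j\in K}\lambda_j$. A prime denotes transposition without conjugation, and $O(\cdot)$ for matrices refers to the operator norm. The probability space is enlarged when needed.

We use Bernstein's inequality, the contraction principle, Gaussian concentration and nets of the sphere \citep{ver}, the Gaussian Poincar\'e inequality, and the following facts.

\begin{itemize}
\item[(F1)] \citep{dk} For symmetric $X,Y$ and intervals $I_1,I_2$ at distance $h>0$, $\|\one_{I_1}(X)\one_{I_2}(Y)\|\le\|X-Y\|/h$. By Weyl's inequality, if the $d$th eigengap of $X$ is $h$, the leading rank-$d$ projectors of $X$ and $Y$ differ by at most $2\|X-Y\|/h$.
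\item[(F2)] (Chevet--Gordon; \citealp{gor}) Let $Z$ be a standard Gaussian matrix with $k$ columns, and $g$ its first column. Then $E\|XZY\|^2\lesssim\|X\|_\F^2\|Y\|^2+\|X\|^2\|Y\|_\F^2$. The expected maximum and minimum of $\|XZv\|$ over unit vectors $v$ are both within $\sqrt k\|X\|$ of $E\|Xg\|$.
\item[(F3)] \citep{by} A continuous martingale starting at $0$ satisfies $\|X_t\|_{L^q}\lesssim\sqrt q\,\|\langle X\rangle_t^{1/2}\|_{L^q}$ for $q\ge2$. For $q=4$ we also use the usual Hilbert space version.
\item[(F4)] If $X$ commutes with $\widehat P$, then $\|X_{-+}\|\le\|[X,P-\widehat P]\|\le2\|X\|\sin\Theta$.
\item[(F5)] Let $X$ be a sum of independent centered vectors of norm at most $b$, and $v^2=E\|X\|^2$. Expansion gives $E\|X\|^4\le3v^4+b^2v^2$. If $v\ge b$, the Paley--Zygmund inequality gives $\Pr(\|X\|\ge v/2)\ge1/8$. In all cases $E\|X\|\ge(v-b)/16$.
\end{itemize}

\subsubsection{Winsorized moments and proof of Proposition~\ref{prop:gap}}

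\begin{lem}\label{lem:mom}
Either let $c_j=a_j$ and $\iota=1$, or fix $j_0$ and let $c_j=b_{jj_0}$ for $j\ne j_0$ and $\iota=2$.
\begin{itemize}
\item[(i)] $c_j$ is nondecreasing in $j$.
\item[(ii)] If $j=\min K$ (and $j_0\notin K$), then $\sum_{l\in K}\lambda_lc_l\le(1+2\iota)T_Kc_j$.
\item[(iii)] If $j\le l$ (and $l<j_0$), then $c_j\ge(1-2\iota/j)c_l$.
\end{itemize}
\end{lem}

\begin{proof}
Let $f=1$ or $f=y_{j_0}^2$, respectively, and let $j<l$. By rotation invariance, the derivative of $fw^\iota y_jy_l$ along $y_l\partial_j-y_j\partial_l$ has mean zero. Thus
\[
c_l-c_j=2(\lambda_j-\lambda_l)E[fy_j^2y_l^2(-\partial_Qw^\iota)].
\]
Since $0\le-\partial_Qw^\iota\le\iota w^\iota/Q$,
\[
0\le c_l-c_j\le2\iota\lambda_jE[fw^\iota y_j^2y_l^2/Q].
\]
This proves (i). Multiplying by $\lambda_l$ and summing over $l\in K$ gives $\sum_K\lambda_lc_l\le(T_K+2\iota\lambda_j)c_j$, and hence (ii). Summing instead over the first $j$ indices and using (i) gives $j(c_l-c_j)\le2\iota c_l$, which is (iii).
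\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The upper bound on the ratio is Lemma~\ref{lem:mom}(i). For the lower bound, condition on $\xi$ and on all coordinates other than $y_j,y_l$. The polar angle $\varphi$ of $(y_j,y_l)$ is uniform. Put
\[
q=\lambda_j\cos^2\varphi+\lambda_l\sin^2\varphi,\qquad
f=\sqrt{\lambda_j}\cos^2\varphi-\sqrt{\lambda_l}\sin^2\varphi .
\]
The average of $\sqrt{\lambda_j}\cos^2\varphi/q$ is $(\sqrt{\lambda_j}+\sqrt{\lambda_l})^{-1}$, which is symmetric in $j,l$. Hence $\int f\,d\varphi/q=0$. Both $f$ and $wq$ are nondecreasing in $\cos^2\varphi$. Chebyshev's association inequality for the measure $d\varphi/q$ gives $\int wf\,d\varphi\ge0$. Therefore $\sqrt{\lambda_j}a_j\ge\sqrt{\lambda_l}a_l$, as required. The last assertion follows from $1-\sqrt u\ge(1-u)/2$.
\end{proof}

Rescaling $\xi$ and $r$ by a common factor changes neither the risks nor $\Psi$. Except in the proofs of the corollaries, we therefore assume $\mu_d+\mu_{d+1}=2$. Then $1<\mu_d<2$ and $\delta<2$. Set
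\[
\gamma_j=\mu_j-1,\qquad N=\{j:|\gamma_j|<1/2\},\qquad k=|N|,\qquad \phi=\frac{r^2}{n\delta}.
\]
We have $|\gamma_j|\ge\delta/2$. Either $N$ is empty, or $\delta<1$ and $d,d+1\in N$. In Lemmas~\ref{lem:cov}--\ref{lem:proj}, \emph{we assume that $\phi$ is below a sufficiently small absolute constant}. In particular $k\le2\tr D\le2r^2\le n$.

Let $\pi_j=\lambda_{d+1}/\lambda_j$ for $j\le d$ and $\pi_j=\lambda_j/\lambda_d$ for $j>d$, so that $H=\sum_j\pi_j/(1-\pi_j)^2$. By Proposition~\ref{prop:gap}, $\pi_j\le2/3$ for $j\notin N$. For $j\in N$, it gives $\pi_j\ge1/9$ and $1-\pi_j\asymp|\gamma_j|+\delta$. Hence
\begin{equation}\label{eq:H}
H\asymp H_0+\sum_{j\in N}\frac1{\delta^2+\gamma_j^2},\qquad
H_0=\sum_j\pi_j=\frac{T_-}{\lambda_d}+\sum_{j\le d}\frac{\lambda_{d+1}}{\lambda_j}.
\end{equation}

\subsubsection{Covariance concentration without logarithmic factors}\label{sec:block}

We first separate the weight $w$ from the direction of a block of coordinates. For a nonempty index set $K$, put
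\[
u=\frac{\sqrt{|K|}\,y_K}{\|y_K\|},\quad S=\frac{\Lambda_{KK}}{T_K},\quad
\ell_K=\frac1{\|S\|},\quad \tau=u'Su,\quad q=\frac{T_K\|y_K\|^2}{|K|}.
\]
The vector $u$ is uniform on its sphere and independent of $(\xi,y_{K^c})$, while $q$ is a function of $y_{K^c}$. We have $z_K=\sqrt{wq}\,S^{1/2}u$ and $Q=\sum_{j\notin K}\lambda_jy_j^2+q\tau$. Let $\bar w$ be $w$ with $\tau$ replaced by $1$. It is a function of $(\xi,y_{K^c})$, and
\begin{equation}\label{eq:weight}
w=\vartheta\bar w,\qquad 1\wedge\tau^{-1}\le\vartheta\le1\vee\tau^{-1},\qquad \bar wq\le r^2 .
\end{equation}
With an independent $\chi\sim\chi^2_{|K|}/|K|$, the vector $g=\sqrt\chi\,u$ is standard Gaussian, and $\tau=E[g'Sg\mid u]$. Jensen's inequality gives
\begin{equation}\label{eq:tau}
\|\tau-1\|_{L^{16}}\lesssim\|S\|_\F\le\ell_K^{-1/2},\qquad
E\tau^{-2}\le E(g'Sg)^{-2}\le C\ \text{ if }\ell_K\ge5 .
\end{equation}
For the last bound, concavity of the logarithm and $\tr S=1$ give
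\[
E(g'Sg)^{-2}=\int_0^\infty t\prod_j(1+2tS_{jj})^{-1/2}dt\le\int_0^\infty t(1+2t/5)^{-5/2}dt .
\]

\begin{lem}\label{lem:chevet}
Let $f_i=\sqrt{w_i}\,h_i$, where the vector $h_i$ is a function of $(i,\xi_i,y_{i,K^c})$. Then
\[
E\Big\|\sum_if_iz_{iK}'\Big\|^2\lesssim\frac1{\ell_K}\sum_iE\|f_i\|^2\|z_{iK}\|^2
+E\Big\|\sum_i\|z_{iK}\|^2f_if_i'\Big\| .
\]
\end{lem}

\begin{proof}
Condition on all $(\xi_i,y_{i,K^c})$. The summands are independent and symmetric. If $\ell_K<5$, the second moment of the Frobenius norm gives the claim.

Otherwise, write the $i$th summand as $\vartheta_i\bar f_i(S^{1/2}u_i)'$ with $\bar f_i=\bar w_i\sqrt{q_i}\,h_i$. The part of the sum with $\tau_i<1/2$ has mean squared Frobenius norm at most
\[
E[\tau^{-1};\tau<1/2]\sum_i\|\bar f_i\|^2\lesssim\ell_K^{-1}\sum_i\|\bar f_i\|^2,
\]
by \eqref{eq:tau} and the Cauchy--Schwarz inequality. In the remaining part, the coefficients $\vartheta_i\one\{\tau_i\ge1/2\}$ are even in $u_i$ and at most $2$. The contraction principle removes them, and Jensen's inequality replaces $u_i$ by $g_i$ at the cost of a constant. By (F2), the total second moment is at most a constant times
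\[
\ell_K^{-1}\sum_i\|\bar f_i\|^2+\Big\|\sum_i\bar f_i\bar f_i'\Big\| .
\]
Finally, $\|z_{iK}\|^2f_if_i'=\vartheta_i^2\tau_i\bar f_i\bar f_i'$. The conditional mean of $\vartheta_i^2\tau_i$ is at least $E(\tau\wedge\tau^{-1})\ge1/E(\tau+\tau^{-1})\ge c$. Jensen's inequality finishes the proof.
\end{proof}

Define
\[
A=(I+D)^{-1/2}(M-D)(I+D)^{-1/2},\qquad L=(I+D)^{-1/2}A(I+D)^{-1/2}.
\]
Then $\|L\|\le\|A\|$ and
\begin{equation}\label{eq:expand}
(I+M)^{-1}=(I+D)^{-1}-L+O(\|A\|^2).
\end{equation}
This follows from the Neumann series if $\|A\|\le1/2$, and is trivial otherwise.

\begin{lem}\label{lem:cov}
We have $E\|A\|^2\lesssim r^2/n$ and
\[
c\sqrt{\kappa H_0/n}-Cr^2/n\le E\|L_{+-}\|\le C\sqrt{\kappa H_0/n}+Cr^2/n .
\]
\end{lem}

\begin{proof}
\emph{The matrix $A$.} Put $\tilde z=(I+D)^{-1/2}z$. On a block $K=\{j:2^h\le\mu_j<2^{h+1}\}$, $h\in\mathbb Z$, the $\lambda_j$ differ by a factor of at most $4$. Hence $z_j^2\asymp\bar wqu_j^2/|K|$, and \eqref{eq:weight} gives $Ez_j^4\lesssim r^2\mu_j/|K|$. Therefore
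\[
E\sum_jA_{jj}^2\le\frac1n\sum_jE\tilde z_j^4\lesssim\frac{r^2}n\sum_{h\in\mathbb Z}\frac{2^h}{(1+2^h)^2}\lesssim\frac{r^2}n .
\]
The off-diagonal part of $A$ is four times the average of $\Pi_{I^c}A\Pi_I$ over all index sets $I$. Give index $j$ the level $0\vee\lfloor\log_2\mu_j\rfloor$. Let $K$ be the indices in $I$ of level $h$, and $J$ the indices in $I^c$ of level at least $h$. Then $\|\tilde z_J\|^2\le2^{-h}r^2$, and $E\|z_K\|^2\le6\cdot2^h\ell_K$ by Lemma~\ref{lem:mom}(ii). Also $\|\sum_i\tilde z_i\tilde z_i'\|\le n(1+\|A\|)$. Lemma~\ref{lem:chevet} with $f_i=\tilde z_{iJ}$ gives
\[
E\|A_{JK}\|^2\lesssim2^{-h}\frac{r^2}n(1+E\|A\|).
\]
These blocks have disjoint columns, so the squared norm of their union is at most the sum of their squared norms. The rest of $\Pi_{I^c}A\Pi_I$ is handled in the same way after transposition. Thus $E\|A\|^2\lesssim(r^2/n)(1+E\|A\|)$. Since $r^2\le n$, the first claim follows.

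\emph{Upper bound for $L$.} By Lemma~\ref{lem:mom}(i)--(ii), for $j\le d$,
\[
E[z_j^2\|z_-\|^2]\le5\lambda_jT_-b_{d,d+1}=5\kappa\mu_d^2\lambda_jT_-/\lambda_d^2 .
\]
Since $\mu_j^2\ge\mu_d^2\lambda_j/\lambda_d$, each row of $L_{+-}$ has mean squared norm at most $5\kappa T_-/(n\lambda_d)$. We use this for the first two rows.

Partition the other rows into the sets $J=\{3\le j\le d:2^h\le\lambda_j/\lambda_d<2^{h+1}\}$, $h\ge0$. We have $\ell_J\ge|J|/2$, and Lemma~\ref{lem:mom}(iii) gives $\mu_j\ge2^h/3$ on $J$. Apply Lemma~\ref{lem:chevet} to the set $J$ with $f_i=z_{i,-}$. The last term of that bound equals $E\|\sum_i\|z_{iJ}\|e_iz_{i,-}'\|^2$, where $e_i$ is the standard basis of $\Rb^n$. Apply the lemma to it again, now with the set $\{j>d\}$. The result is
\[
n^2E\|M_{J,-}\|^2\lesssim n\Big(\frac1{|J|}+\frac{\lambda_{d+1}}{T_-}\Big)E\|z_J\|^2\|z_-\|^2+r^4 .
\]
Hence
\[
E\|L_{J,-}\|^2\lesssim\frac\kappa n\,\frac{T_-+|J|\lambda_{d+1}}{2^h\lambda_d}+4^{-h}\frac{r^4}{n^2},
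\]
and summing over $h$ gives the upper bound.

\emph{Lower bound for $L$.} Row $d$ and column $d+1$ of $L_{+-}$ are sums of independent centered vectors of norm at most $r^2/n$. Since $b_{dl}\ge b_{d,d+1}$ for $l>d$, the row has mean squared norm at least $c\kappa T_-/(n\lambda_d)$. For $5\le j\le d$ we have $a_j\le a_d$ and $b_{j,d+1}\ge b_{d,d+1}/5$. The column therefore has mean squared norm at least $c(\kappa/n)\sum_{5\le j\le d}\lambda_{d+1}/\lambda_j$. The omitted terms of $H_0$ total at most $4T_-/\lambda_d$. Now apply (F5).
\end{proof}

\subsubsection{Gaussian approximation near the eigengap}

In this subsection and the next, $N\ne\emptyset$ and $D_N=D_{NN}$. Let $\Gc$ denote a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ off it. The second step below is a martingale embedding, a technique used for central limit theorems by \citet{emz}.

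\begin{lem}\label{lem:couple}
There is $s>0$ such that $ks^2\lesssim r^2/n$ and $ns^2\asymp\kappa\asymp E[z_j^2z_l^2]$ for distinct $j,l\in N$. Moreover, there is a coupling with
\[
M_{NN}=D_N+W+\Delta,\qquad W=sD_N^{1/2}\Gc D_N^{1/2},\qquad E\|\Delta\|\lesssim s+r^2/n .
\]
\end{lem}

\begin{proof}
Use the notation of Section~\ref{sec:block} with $K=N$. On $N$ the $\lambda_j$ differ by a factor of at most $9$. Thus $\vartheta\in[1/9,9]$ and $|\vartheta-1|\le9|\tau-1|$. Put $\omega=\bar wq/E[\bar wq]$ and $\bar D=E[\bar wq]S$, so that $z_N=\sqrt{\omega\vartheta}\,\bar D^{1/2}u$. The ratio $\mu_j/\bar D_{jj}=E[\omega\vartheta u_j^2]$ lies in $[1/9,9]$, and equals $1+O(k^{-1/2})$ by \eqref{eq:tau}. In particular $E[\bar wq]\ge k/18$, so
\[
\omega\le\omega_*:=18r^2/k .
\]
Set $s^2=E\omega^2/n\le\omega_*/n$. For distinct $j,l\in N$ we have $E[z_j^2z_l^2]\asymp E\omega^2$. Also $E[z_d^2z_{d+1}^2]=\kappa\mu_d^2\lambda_{d+1}/\lambda_d\asymp\kappa$. This proves the assertions about $s$.

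\emph{Step 1: independent weights.} The vector $z^\circ=\sqrt\omega D_N^{1/2}g$ has covariance $D_N$, and $g$ is independent of $\omega$. For a unit vector $v$, the variable $X=(v'z_N)^2-(v'z^\circ)^2$ is centered. Given $(\xi,y_{N^c})$, both linear forms are $C\sqrt\omega$-subgaussian. By \eqref{eq:tau} and $\|\chi-1\|_{L^{16}}\lesssim k^{-1/2}$, their difference has conditional $L^8$ norm $O(\sqrt{\omega/k})$. So $X$ has conditional $L^4$ norm $O(\omega/\sqrt k)$. The Cauchy--Schwarz inequality now gives
\[
E|X|^j\le Cj!\,\frac{E\omega^2}{k}(C\omega_*)^{j-2},\qquad j\ge2 .
\]
Bernstein's inequality and a $1/4$-net of size $9^k$ yield
\[
E\Big\|M_{NN}-\frac1n\sum_iz_i^\circ z_i^{\circ\prime}\Big\|\lesssim s+\frac{k\omega_*}n .
\]

\emph{Step 2: embedding.} Condition on $\Omega=\diag(\omega_1,\dots,\omega_n)$. Let $Z_t$ be a standard $n\times k$ Brownian motion such that $Z_1$ has rows $g_i'$. Take a measurable polar decomposition $\Omega Z_t=O_t\Gamma_t$, with $O_t'O_t=I_k$ and $\Gamma_t=(Z_t'\Omega^2Z_t)^{1/2}$. By L\'evy's characterization, $\Bc_t=\int_0^tO'\,dZ$ is a standard $k\times k$ Brownian motion. It\^o's formula gives
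\[
Z_1'\Omega Z_1=(\tr\Omega)I+\|\Omega\|_\F\,\Gc+Y+Y',
\]
where
\[
\Gc=\int_0^1\sqrt t\,(d\Bc+d\Bc'),\qquad
Y=\int_0^1(\Gamma_t-\sqrt t\,\|\Omega\|_\F I)\,d\Bc .
\]
The matrix $\Gc$ has the required law. By the Poincar\'e inequality, $E\|\Omega Z_1v\|$ is within $\omega_*$ of $\|\Omega\|_\F$. Then (F2) and Gaussian concentration show that $\|\Gamma_t-\sqrt t\|\Omega\|_\F I\|$ has $L^k$ norm $O(\sqrt k\,\omega_*)$. By (F3), $\|v'Yv\|_{L^k}\lesssim k\omega_*$ for each unit $v$. The same net gives $E\|Y+Y'\|\lesssim k\omega_*$.

Finally, $E|n^{-1}\tr\Omega-1|\le s$, $E\|\Gc\|\lesssim\sqrt k$, and
\[
E(\|\Omega\|_\F-ns)^2\le{\rm Var}(\|\Omega\|_\F^2)/(ns)^2\le\omega_*^2 .
\]
Combining these estimates with $k\omega_*=18r^2$ proves the lemma.
\end{proof}

\subsubsection{Spectral subspaces of the Gaussian approximation}

For $\delta\le\eta\le1$, put
\[
R=\diag(R_j)_{j\in N},\qquad R_j=(\ii\eta-\gamma_j)^{-1},\qquad \rho=\rho(\eta)=s\|R\|_\F .
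\]
Since $|\gamma_d|=\delta/2$, we have $s/\eta\le2\rho$. By \eqref{eq:H},
\begin{equation}\label{eq:split}
\kappa H/n\asymp\kappa H_0/n+\rho(\delta)^2,
\end{equation}
where we set $\rho=0$ if $N=\emptyset$. The next proof uses the method of random characteristics \citep{vsw}.

\begin{lem}\label{lem:res}
Suppose that $\rho$ is below a small absolute constant. There is a deterministic $\zeta\in\mathbb C$ with $|{\rm Re}\,\zeta-1|\le1/8$ and $\eta/2\le{\rm Im}\,\zeta\le2\eta$, and an event $\Ec$ with $\Pr(\Ec^c)\lesssim\rho^2$, such that the following holds. The resolvent $G=(\zeta-D_N-W)^{-1}$ satisfies $\|G\|_\F\le3\|R\|_\F$ on $\Ec$, and for $j\ne l$,
\begin{align}
E[\|(G-R)e_j\|^2;\Ec]&\lesssim\rho^2|R_j|^2,\label{eq:res1}\\
E[|G_{jl}-R_jR_lW_{jl}|^2;\Ec]&\lesssim\rho^2s^2|R_jR_l|^2.\label{eq:res2}
\end{align}
\end{lem}

\begin{proof}
Write $D$ for $D_N$, and put $b=s^2\tr(DR)$. Since $|R_j|\ge1/2$, we have $|b|\lesssim\rho^2$. Also $|{\rm Im}\,b|\lesssim\rho^2\eta$. Let
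\[
\alpha_0=\tfrac12(1+\sqrt{1+4b}),\qquad \zeta=\alpha_0(1+\ii\eta).
\]
Then $\alpha_0-b/\alpha_0=1$, $|\alpha_0-1|\lesssim\rho^2$ and $|{\rm Im}\,\alpha_0|\lesssim\rho^2\eta$. So $\zeta$ has the stated properties.

Realize $W$ as $W_{s^2}$, where $W_t=D^{1/2}\Gc_tD^{1/2}$ and $\Gc_t$ is a symmetric matrix Brownian motion with $\Gc_1$ distributed as $\Gc$. Define
\[
G_t=(\zeta-\alpha_tD-W_t)^{-1},\qquad d\alpha_t=-\tr(DG_t)\,dt,
\]
so that $G_0=R/\alpha_0$. Stop all processes at $t_*=s^2\wedge\inf\{t:\|G_t\|_\F\ge2\|R\|_\F\}$. The equation for $\alpha_t$ is locally Lipschitz and has a solution up to this time. Since $G_t'=G_t$, we have $dW_t\,G_t\,dW_t=\{\tr(DG_t)D+DG_tD\}dt$. The trace term cancels in It\^o's formula, which leaves
\begin{equation}\label{eq:sde}
dG_t=G_t\,dW_t\,G_t+G_tDG_tDG_t\,dt .
\end{equation}

The martingale part of $G_te_j$ has quadratic variation rate $O(\|R\|_\F^2\|G_te_j\|^2)$, and its drift is $O(\|R\|_\F^2\|G_te_j\|)$. By (F3),
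\[
\sup_t\|(G_t-G_0)e_j\|_{L^4}\le C\rho\sup_t\|G_te_j\|_{L^4}.
\]
For small $\rho$ this gives
\begin{equation}\label{eq:L4}
\sup_t\|(G_t-R)e_j\|_{L^4}\lesssim\rho|R_j| .
\end{equation}
Summing the squares over $j$ and using Markov's inequality, we get $\Pr(t_*<s^2)\lesssim\rho^2$.

For $j\ne l$, the martingale part of $(G_t)_{jl}$ is $\int(G_te_j)'\,dW_t\,(G_te_l)$. By \eqref{eq:L4} and the It\^o isometry, it differs from $R_jR_l(W_t)_{jl}$ by $O(\rho s|R_jR_l|)$ in $L^2$. The integrated drift has $L^2$ norm $O(s^2\|R\|_\F|R_jR_l|)$, which is of the same order. Thus \eqref{eq:res1} and \eqref{eq:res2} hold for the stopped processes.

By \eqref{eq:sde}, $\tr(DG_t)$ has quadratic variation rate $O(\|R\|_\F^4)$ and drift $O(\|R\|_\F^3)$. So $\|\tr D(G_t-G_0)\|_{L^2}\lesssim s\|R\|_\F^2$. On $\{t_*=s^2\}$, the choice of $\alpha_0$ gives
\[
\alpha_{t_*}-1=-\int_0^{s^2}\tr D(G_t-G_0)\,dt ,
\]
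and the right side has $L^2$ norm $O(\rho^2s)$. Hence $\Ec=\{t_*=s^2,\ |\alpha_{t_*}-1|\le\rho s\}$ has probability $1-O(\rho^2)$.

On $\Ec$ we have $G-G_{t_*}=(1-\alpha_{t_*})G_{t_*}DG$ and $\|(1-\alpha_{t_*})G_{t_*}D\|\lesssim\rho^2$. It follows that
\[
\|(G-G_{t_*})e_j\|\lesssim\rho^2\|G_{t_*}e_j\|,\qquad
|(G-G_{t_*})_{jl}|\lesssim\rho s\|G_{t_*}e_j\|\|G_{t_*}e_l\| .
\]
With \eqref{eq:L4}, this transfers all the bounds to $G$.
\end{proof}

\begin{lem}\label{lem:proj}
Suppose that $\rho=\rho(\delta)$ is below a small absolute constant. There are a deterministic $x_0\in[7/8,9/8]$ and a random variable $U\ge0$ with $EU\lesssim\rho+\phi$ such that the following holds on $\{U\le1/16\}$. The matrix $M_{NN}$ has no eigenvalue at distance less than $\delta/16$ from $x_0$, and its spectral projector above $x_0$ is within $CU$ of $P_{NN}$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:res} with $\eta=\delta$. Let $x_0={\rm Re}\,\zeta$ and $B=D_N+W-x_0I$. Denote the eigenpairs of $B$ by $(\theta_a,v_a)$, and define probability measures $\nu_j(\cdot)=E[e_j'\one_{(\cdot)}(B)e_j]$.

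\emph{Step 1: rough localization.} Let $I_j=\{t:|t-\gamma_j|\le|\gamma_j|/4\}$. Since $\delta\le2|\gamma_j|$, we have $|(\ii\,{\rm Im}\,\zeta-t)^{-1}-R_j|\ge|R_j|/21$ for $t\notin I_j$. Thus \eqref{eq:res1} gives $\nu_j(I_j^c)\le C\rho^2\le1/2$.

For $h\ge\delta$, put $Y_h=s\|(\ii h-B)^{-1}\|_\F$. This is a $Cs^2/h^2$-Lipschitz function of $\Gc$, and $Y_h\lesssim\rho$ on $\Ec$. Therefore
\begin{equation}\label{eq:Y}
{\rm Var}(Y_h)\lesssim s^4/h^4,\qquad EY_h^2\lesssim\rho^2 .
\end{equation}

\emph{Step 2: one scale.} Let $\psi:\Rb\to[0,1]$ be smooth, $C/h$-Lipschitz and supported in $[-4h,4h]$. Suppose that $\psi$ vanishes on $I_j$ for every $j$ in a nonempty set $J$. With $k_h=\#\{a:|\theta_a|\le8h\}$, we claim that
\begin{equation}\label{eq:scale}
E\|\psi(B)\Pi_J\|^2\lesssim s^2(|J|+Ek_h)/h^2 .
\end{equation}
The law of $B$ is invariant under conjugation by diagonal sign matrices, so $E\psi(B)$ and $E\psi^2(B)$ are diagonal. For $j\in J$, put $m_j=\int\psi^2d\nu_j=E\|\psi(B)e_j\|^2$. By Step~1 and the Cauchy--Schwarz inequality, $\|E\psi(B)e_j\|^2=(\int\psi\,d\nu_j)^2\le m_j/2$. The Poincar\'e inequality for the vector $\psi(B)e_j$ now gives
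\[
\frac{m_j}2\le Cs^2E\sum_{a,b}\Big(\frac{\psi(\theta_a)-\psi(\theta_b)}{\theta_a-\theta_b}\Big)^2(v_a'e_j)^2 ,
\]
with derivatives used at equal arguments. The squared quotient is at most $C/h^2$ if $|\theta_b|\le8h$, and at most $4\psi(\theta_a)^2/\theta_b^2$ otherwise. Using $Y_h^2\le2(EY_h)^2+2(Y_h-EY_h)^2$ and \eqref{eq:Y}, we get
\[
m_j\lesssim\frac{s^2Ek_h}{h^2}+E[Y_h^2\|\psi(B)e_j\|^2]
\lesssim\frac{s^2Ek_h}{h^2}+\rho^2m_j+\frac{s^4}{h^4}.
\]
For small $\rho$, this gives $m_j\lesssim s^2(1+Ek_h)/h^2$. For a unit vector $u$ supported on $J$, we have $E\|\psi(B)u\|^2=\sum_ju_j^2m_j$. Also $\|\psi(B)u\|$ is a $Cs/h$-Lipschitz function of $\Gc$. Gaussian concentration and a $1/2$-net of size $5^{|J|}$ prove \eqref{eq:scale}.

\emph{Step 3: summing the scales.} Let $h$ range over $\delta,2\delta,4\delta,\dots$. Put $J_h=\{j\in N:h/2\le-\gamma_j<h\}$ and $J_{\le h}=\bigcup_{h'\le h}J_{h'}$. Then
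\begin{align*}
X_-&:=\one_{[-\delta/8,\infty)}(B)(I-P_{NN})\\
&=\sum_h\one_{[-\delta/8,h]}(B)\Pi_{J_h}+\sum_h\one_{(h,2h]}(B)\Pi_{J_{\le h}} .
\end{align*}
The terms of the first sum have orthogonal row spaces, and those of the second have orthogonal ranges. So $\|X_-\|^2$ is at most twice the sum of the squared norms of all the terms. Majorize the indicators by functions $\psi$ supported in $[-h/4,2h]$ and $[0,3h]$, respectively. These vanish on the required intervals $I_j$. By \eqref{eq:scale} and \eqref{eq:Y},
\[
E\|X_-\|^2\lesssim s^2\sum_h\frac{|J_{\le h}|+Ek_h}{h^2}\lesssim\rho^2+EY_\delta^2\lesssim\rho^2 .
\]
The same argument applies to $X_+=\one_{(-\infty,\delta/8]}(B)P_{NN}$.

Set $U=\|X_-\|+\|X_+\|+\|\Delta\|/\delta$. Lemma~\ref{lem:couple} gives $EU\lesssim\rho+\phi$. Suppose $U\le1/16$. An eigenvalue of $B$ in $[-\delta/8,\delta/8]$ would force $\|X_-\|^2+\|X_+\|^2\ge1$, so there is none. The positive spectral projector of $B$ then differs from $P_{NN}$ by $X_--X_+$. Adding $\Delta$ and using Weyl's inequality and (F1) completes the proof.
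\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of the upper bounds]
Let $\epsilon\ge1/n$. We may assume that $\Psi(\epsilon)$ is small, so that $\phi$ and $\rho(\delta)$ are small. Take $x_0$ and $U$ from Lemma~\ref{lem:proj}, or $x_0=1$ and $U=0$ if $N=\emptyset$. We show that every contaminated dataset satisfies
\begin{equation}\label{eq:path}
\sin\Theta\lesssim\|L_{+-}\|+U+(\|A\|^2+r^2\epsilon)/\delta .
\end{equation}
By Lemmas~\ref{lem:cov} and~\ref{lem:proj} and \eqref{eq:split}, this gives the upper bound in \eqref{eq:main}. The one in \eqref{eq:clean} then follows from \eqref{eq:order} with $m=1$. In proving \eqref{eq:path}, we may assume that $U$ and $\|A\|$ are small.

Let $\Phi(X)=(1+x_0)^{-1}I-(I+X)^{-1}$. On positive semidefinite matrices, $\Phi$ is $1$-Lipschitz and preserves the eigenvectors and their order. Put $Y_0=\Phi(M_{NN}\oplus D_{N^cN^c})$, and let $P_0$ be its positive spectral projector. Then $\|Y_0\|\le1$ and $\|P_0-P\|\lesssim U$. All eigenvalues of $Y_0$ have modulus at least $c\delta$. Those of its $N^c$ block have modulus at least $2c_1$, for an absolute $c_1>0$.

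The contaminated matrix $M_\epsilon$ satisfies $\|M_\epsilon-M\|\le r^2\epsilon$. Apply \eqref{eq:expand} to $M$, and the same expansion to $M_{NN}\oplus D_{N^cN^c}$. This gives
\begin{equation}\label{eq:F}
\Phi(M_\epsilon)=Y_0+F+O(\|A\|^2+r^2\epsilon),\qquad F=L-\Pi_NL\Pi_N .
\end{equation}
Here $\|F\|\le2\|A\|$ and $\|[F,P_0]\|\lesssim\|L_{+-}\|+U$.

The norm of $F$ may exceed $\delta$. We remove its action near zero by a rotation, as in \citet{sw}. Let $\Pi=\one_{[-c_1,c_1]}(Y_0)$. Its range lies in the $N$ block, so $\Pi F=\Pi F\Pi_{N^c}$ and $\Pi F\Pi=0$. Define
\[
X=\sum_{l\ge0}Y_0^l\,\Pi F\,Y_0^{-l-1},\qquad \Xi=X-X' .
\]
The $l$th term has norm at most $2^{-l-1}\|F\|/c_1$, and the series telescopes to give $[\Xi,Y_0]=\Pi F+F\Pi$. Since $P_0$ commutes with $Y_0$, $\Pi$ and $\Pi_{N^c}$, we have
\[
\|\Xi\|\lesssim\|A\|,\qquad \|[\Xi,P_0]\|\lesssim\|[F,P_0]\| .
\]
Put $Y_1=Y_0+(I-\Pi)F(I-\Pi)$. Expanding the exponentials gives
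\begin{equation}\label{eq:rot}
e^{\Xi}Y_1e^{-\Xi}=Y_0+F+O(\|A\|^2).
\end{equation}

The matrix $Y_1$ agrees with $Y_0$ on the range of $\Pi$. On the range of $I-\Pi$, its eigenvalues have modulus at least $c_1/2$. Deleting its off-diagonal blocks with respect to $P_0$ changes it by at most $\|[F,P_0]\|$, and gives a matrix with positive spectral projector $P_0$. By (F1) on the range of $I-\Pi$, the positive spectral projector $P_1$ of $Y_1$ satisfies $\|P_1-P_0\|\lesssim\|[F,P_0]\|$. Also $\|e^\Xi P_0e^{-\Xi}-P_0\|\le\|[\Xi,P_0]\|$.

Thus $e^\Xi Y_1e^{-\Xi}$ has exactly $d$ positive eigenvalues, its $d$th eigengap is at least $c\delta$, and its leading projector is within $C(\|L_{+-}\|+U)$ of $P$. Now \eqref{eq:F}, \eqref{eq:rot} and (F1) prove \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of the lower bounds]
We show that
\begin{equation}\label{eq:low}
\Rc_0+\phi\gtrsim\Psi(0).
\end{equation}
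This is the lower bound in \eqref{eq:clean}. Together with \eqref{eq:order} and Theorem~\ref{thm:cont}, it gives the lower bound in \eqref{eq:main}, because $\phi\le r^2\epsilon/\delta$. We may assume that $\phi$ is small.

By \eqref{eq:expand} and (F4), $\|L_{+-}\|\le2\sin\Theta+C\|A\|^2$. Lemma~\ref{lem:cov} gives $\Rc_0+\phi\gtrsim\sqrt{\kappa H_0/n}$. By \eqref{eq:split}, it remains to prove $\Rc_0+\phi\gtrsim\rho(\delta)\wedge c_0$ when $N\neq\emptyset$, for a small absolute constant $c_0$.

Since $\rho(1)^2\le ks^2\lesssim\phi$, we can choose $\eta\in[\delta,1]$ with $\rho:=\rho(\eta)=\rho(\delta)\wedge c_0$. Take $\zeta$, $G$ and $\Ec$ from Lemma~\ref{lem:res}. Among the two pairs $(j,K)=(d,N\cap\{l>d\})$ and $(d+1,N\cap\{l\le d\})$, choose one with $\sum_{l\in K}|R_l|^2\ge\|R\|_\F^2/2$. By Markov's inequality, with probability at least $15/16$, the event $\Ec$ occurs and
\begin{gather*}
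\|A\|^2\lesssim r^2/n,\qquad \|\Delta\|\lesssim s+r^2/n,\\
\|G-R\|\lesssim\rho\|R\|_\F,\qquad \|\Pi_K(G-RWR)e_j\|\lesssim\rho^2/\eta .
\end{gather*}

Work on this event, and let $\widehat G=(\zeta-M)^{-1}$. For $l\notin N$ we have $|\zeta-\mu_l|\ge c(1+\mu_l)$. As $\|A\|$ is small,
\[
\Delta_1:=\Delta+M_{NN^c}(\zeta-M_{N^cN^c})^{-1}M_{N^cN}=\Delta+O(\|A\|^2).
\]
The Schur complement formula gives $\widehat G_{NN}=(G^{-1}-\Delta_1)^{-1}$, so
\[
\widehat G_{NN}=G+G\Delta_1G+G\Delta_1\widehat G_{NN}\Delta_1G .
\]
The matrices $\widehat G$, $G$ and $R$ have norm at most $2/\eta$. Using $s/\eta\le2\rho$ and $r^2/(n\eta)\le\phi$, we obtain
\begin{align*}
\eta\|\widehat G_{NN}-G-G\Delta G\|&\lesssim\|A\|^2/\eta+\|\Delta_1\|^2/\eta^2\lesssim\rho^2+\phi,\\
\eta\|G\Delta G-R\Delta R\|&\lesssim(\rho\|R\|_\F\wedge\eta^{-1})(s+r^2/n)\lesssim\rho^2+\phi .
\end{align*}
Recall that $W+\Delta=M_{NN}-D_N$, $j\notin K$ and $\eta|R_j|\ge1/2$. By (F4),
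\[
4\sin\Theta\ge\eta\|\Pi_K\widehat Ge_j\|\ge\tfrac12\|X\|-C(\rho^2+\phi),\qquad X=(R_lM_{lj})_{l\in K}.
\]
The vector $X$ is a sum of independent centered vectors of norm at most $\phi$, and $E\|X\|^2\gtrsim\rho^2$ by Lemma~\ref{lem:couple}. By (F5), either $\phi\gtrsim\rho$, or $\|X\|\ge c\rho$ with probability at least $1/8$. In the second case, $\sin\Theta\ge c\rho-C(\rho^2+\phi)$ with probability at least $1/16$. These constants do not depend on $c_0$. Taking $c_0$ small gives $\Rc_0+\phi\gtrsim\rho$, which proves \eqref{eq:low}.
\end{proof}

\subsubsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
We have $\delta\le a_d(\lambda_d-\lambda_{d+1})$. By Lemma~\ref{lem:mom}, the $j$th term of $\kappa H$ is at most $E[z_d^2z_j^2]/\delta^2$ if $j>d$, and at most $5E[z_j^2z_{d+1}^2]/\delta^2$ if $5\le j\le d$. Every term is at most $E[z_d^2z_{d+1}^2]/\delta^2$. Thus
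\begin{equation}\label{eq:kH}
\kappa H\le10r^2\mu_d/\delta^2,\qquad \kappa H\le3p\sigma^4\lambda_1^2/\delta^2,
\end{equation}
where the second bound uses $Ex_j^4\le3\sigma^4\lambda_1^2$. The first bound gives \eqref{eq:simple}. For $\epsilon=0$, the extra term in \eqref{eq:clean} is absorbed because $r^2/(n\delta)\le r^2\mu_d/(n\delta^2)$ and the risk is at most one. Both $\mu_d$ and $r^2/p$ are at most $r^2\lambda_1/(p\lambda_p)$. So \eqref{eq:simple} implies \eqref{eq:old}, up to a constant, with the first entry of the minimum.

For the entry $\sigma^2$, use the second bound in \eqref{eq:kH}. Only the extra term for $\epsilon=0$ needs attention. A net argument gives $\Pr(\|x\|>r_0)\le n^{-2}$ for $r_0^2=C\sigma^2\lambda_1(p+\log n)$. If $r\le r_0$, then $r^2/n\lesssim\sigma^2\lambda_1(\sqrt{p/n}\vee p/n)$, as required. If $r>r_0$, the winsorized samples at $r$ and $r_0$ agree with probability at least $1-1/n$. Moreover,
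\[
|\lambda_j^{(r)}-\lambda_j^{(r_0)}|\le E[x_j^2;\|x\|>r_0]\le\sqrt3\,\sigma^2\lambda_1/n .
\]
This is at most $\delta_r/4$ unless the claimed bound is trivial. Apply the result at $r_0$, and absorb $1/n$ using $\delta_r\le\sigma^2\lambda_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Use Section~\ref{sec:block} with $K=\{1,\dots,p\}$. Then $\bar w=v_r$ and $(1+\tau)^{-1}\le\vartheta\le1+\tau^{-1}$. Capping the entries of $S$ at $S_{55}$ leaves a trace of at least $c_\star\vee5S_{55}$. So \eqref{eq:tau} gives $E(g'Sg)^{-2}\le C/c_\star^2$. By homogeneity and Chebyshev's association inequality,
\[
E\frac{y_d^2y_{d+1}^2}{\tau^2}=E\frac{g_d^2g_{d+1}^2}{(g'Sg)^2}\le\frac C{c_\star^2},\qquad
E\frac{y_d^2}{\tau}=E\frac{g_d^2}{g'Sg}\le\frac C{c_\star}.
\]
In the other direction, $E[y_d^2y_{d+1}^2]\ge1/2$, while $E[y_d^2\tau]$ and $E[y_d^2y_{d+1}^2\tau]$ are at most $3$. Jensen's inequality bounds $E[y_d^2/(1+\tau)]$ and $E[y_d^2y_{d+1}^2/(1+\tau)^2]$ below by absolute constants. Thus $a_d\asymp Ev_r$ and $b_{d,d+1}\asymp Ev_r^2$. Theorem~\ref{thm:main} and Proposition~\ref{prop:gap} give \eqref{eq:explicit}.

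We always have $r^2/Ev_r\ge T$ and $Ev_r^2\ge(Ev_r)^2$. If $\Pr(\|x\|\ge r)\ge1/2$, concavity in $Q$ gives $TEv_r\ge E(\xi^2Q\wedge r^2)\ge r^2/2$. Then $r^2/Ev_r\le2T$ and $Ev_r^2\le(r^2/T)Ev_r\le2(Ev_r)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spike}]
Here $p\le T\le(d+1)p$, $\sum_{j\ge5}\lambda_j\ge p/2$, $H\asymp p/\lambda_d$ and $\lambda_d-\lambda_{d+1}\asymp\lambda_d$. For Gaussian data, $\xi^2\sim\chi_p^2/p$, so $Ev_r^j\asymp(1\wedge p^{2\beta})^j$ for $j=1,2$. For $t_3$ data, $\xi^2$ is a fixed multiple of $(\chi_p^2/p)/\chi_3^2$ with independent factors. Hence $\Pr(\xi^2>t)\asymp1\wedge t^{-3/2}$, uniformly in $p$. Integration gives $Ev_r\asymp1\wedge p^{2\beta}$ and $Ev_r^2\asymp p^{4\beta}\wedge p^{\beta}$. Substitute these into \eqref{eq:explicit}.
\end{proof}

\subsection{Technical details in Section~\ref{sec:rob}}

\subsubsection{Proof of Theorem~\ref{thm:cont}}

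\begin{proof}
We keep the normalization $\mu_d+\mu_{d+1}=2$ and make no assumption on $\phi$. Put $h=r^2\epsilon$. The two choices of outliers give the matrices $M^0=n^{-1}\sum_{i>m}z_iz_i'$ and $M^1=M^0+hvv'$. Denote their angles by $\Theta^0$ and $\Theta^1$.

Construct $M^*$ like $M^0$, from the same $(\xi_i,y_i)$, but with $\lambda_d$ and $\lambda_{d+1}$ interchanged. Let $Y=-(I+M^0)^{-1}$, $Y^*=-(I+M^*)^{-1}$ and $t=\lambda_d/\lambda_{d+1}$. We claim that
\begin{equation}\label{eq:swap}
\|Y-Y^*\|\lesssim1\wedge(t-1)\lesssim\delta .
\end{equation}
The second inequality follows from Proposition~\ref{prop:gap}. For the first, we may assume $t\le2$. Each weight changes by a factor in $[1/t,t]$. So $M^*=J\widetilde MJ$, where $t^{-1}M^0\preceq\widetilde M\preceq tM^0$ and $J$ is positive diagonal with $t^{-1}I\preceq J^2\preceq tI$. The claim follows from
\[
Y^*=-J^{-1}(J^{-2}+\widetilde M)^{-1}J^{-1},\qquad
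t^{-1}(I+M^0)\preceq J^{-2}+\widetilde M\preceq t(I+M^0).
\]

Let $c_2=10^{-3}$. We may assume $E\sin\Theta^0\le c_2/8$. Let $P^*$ be $P$ with coordinates $d$ and $d+1$ exchanged. By symmetry and Markov's inequality, the following three events hold together with probability at least $1/2$:
\begin{itemize}
\item a leading rank-$d$ projector of $Y$ is within $c_2$ of $P$;
\item a leading rank-$d$ projector of $Y^*$ is within $c_2$ of $P^*$;
\item $M^0_{dd}+M^0_{d+1,d+1}\le8$.
\end{itemize}
Work on their intersection. Let $u$ and $u^*$ be the $d$th largest eigenvalues of $Y$ and $Y^*$. By \eqref{eq:swap}, $|u-u^*|\lesssim\delta$.

The vector $e_d$ is within $c_2$ of the spectral subspace of $Y$ for $[u,\infty)$, and within $c_2$ of that of $Y^*$ for $(-\infty,u^*]$. The same holds for $e_{d+1}$ with the half-lines reversed. By \eqref{eq:swap} and (F1), for $C$ large, each vector has a component of norm at most $3c_2$ on the eigenvalues of $Y$ outside $[u-C\delta,u+C\delta]$. By the third event, each has a component of norm at most $c_2$ on the eigenvalues of $M^0$ above $8/c_2^2$. On $[0,8/c_2^2]$, the map $x\mapsto-(1+x)^{-1}$ is bi-Lipschitz. So there is an interval $[u_0-C'\delta,u_0+C'\delta]$ outside which $e_d$ and $e_{d+1}$ have spectral components, for $M^0$, of norm at most $4c_2$.

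Put $\eta=(C'\delta+h)/c_2$ and $G^l=(u_0+\ii\eta-M^l)^{-1}$ for $l=0,1$. Then $\|(\ii\eta G^0-I)e_j\|\le5c_2$ for $j=d,d+1$, and $|hv'G^0v|\le c_2$. The rank-one inversion formula gives
\[
|G^1_{d,d+1}-G^0_{d,d+1}|=\frac{h\,|v'G^0e_d|\,|v'G^0e_{d+1}|}{|1-hv'G^0v|}\ge\frac h{4\eta^2}.
\]
By (F4), the left side is at most $2(\sin\Theta^0+\sin\Theta^1)/\eta$. Therefore
\[
E\sin\Theta^0+E\sin\Theta^1\ge\frac h{16\eta}\gtrsim1\wedge\frac{r^2\epsilon}{\delta}.\qedhere
\]
\end{proof}

\end{document}
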